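# Hidden Feedback in Local Differential Privacy: Virtual Iterations, a Tight Quadratic Gap, and Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract**—In an iterative protocol for local differential privacy (LDP), the collector sends feedback that may disclose what she has learned. The PrivKV framework for key-value data tries to conceal this feedback, and separately replaces some iterations by virtual ones that involve no users. We show that the two ideas are linked: iterations that can be hidden can be made virtual. Suppose users hold i.i.d. $\ell$-bit records and $\varepsilon\le1$. Consider any $\varepsilon$-LDP protocol with $n\ge\varepsilon^{-2}$ users in which no user's conversation reveals anything about the population. However interactive it is, its transcript can be simulated to any constant accuracy in one round with $O(n^2\varepsilon^2\ell)$ users and unbounded computation. This bound is optimal up to a constant factor for $\ell$ between logarithmic and exponential in $n\varepsilon^2$. If each user may learn $\lambda$ nats, the bound grows by a factor $e^\lambda(1+\lambda)$. Hence every sample-efficient LDP protocol that learns halfspaces over $\{0,1\}^d$ under all distributions reveals $\Omega(d)$ bits to its users. Finally, for semi-honest, non-uniform parties and efficiently checkable tasks, computationally hidden feedback can give a super-polynomial saving if and only if oblivious transfer with statistical sender privacy exists.

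## I. INTRODUCTION

Local differential privacy protects users from a data collector. Once a protocol is iterative, information also flows in the opposite direction, because later queries are computed from earlier answers. The collector may have good reason to withhold this information.

- **Usage statistics.** A provider refines per-app averages over several iterations. The running estimates are commercially sensitive, and any competitor can enrol a device.
- **Federated learning.** A provider trains a classifier by sending its current version to users. Each participant then holds what the provider paid to learn.

Ye, Hu, Meng and Zheng [1] raised this concern for their iterative key-value protocol PrivKVM. Their footnote 2 protects the running mean by giving each user only a random sign with that expectation. They also observed that their update rule is simple enough for the collector to extrapolate alone, and called such steps *virtual iterations*.

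Interaction can save exponentially many users in LDP [4]–[6], so iterations cannot always be virtual. Can a collector have this saving and still keep her findings from the users? Private information retrieval (PIR) suggests that she might, since it reads a secret location through queries that are individually uniform. Such queries are long, so one cannot remove the interaction by asking all of them in advance.

We determine how much hidden interaction can save. Our contributions are as follows.

- **Hidden iterations can be made virtual.** Theorem 4.3 gives a one-round simulation of any protocol with small leakage. It covers every task, any number of rounds, and protocols that revisit users. It turns one-round lower bounds into lower bounds on leakage. For key frequencies and means over a convex class of populations, perfect hiding leaves at most a logarithmic saving (Theorem 5.1).
- **The quadratic cost is necessary.** A two-round protocol that reveals nothing to any single user solves a key-value task for which one round needs $\Omega(n^2\varepsilon^2\ell)$ users (Theorem 6.1).
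- **Cryptography removes the barrier only through oblivious transfer.** In the semi-honest, non-uniform setting, a super-polynomial saving with computational hiding on one checkable task yields oblivious transfer (OT). OT in turn hides every efficient protocol (Theorem 7.1).

**TABLE I.** Users sufficient in one round to replace an interactive protocol with $n$ users (i.i.d. records, $\varepsilon\le1$, constant failure probability)

| What users learn | One-round users | Lower bound |
|---|---|---|
| Nothing | $O(n^2\varepsilon^2\ell)$ | Matching (Theorem 6.1) |
| $\lambda$ nats each | $O(e^\lambda(1+\lambda)n^2\varepsilon^2\ell)$ | $e^\lambda$ is needed (Theorem 6.2) |
| $J$ nats in total | $e^{O(1+J\varepsilon^2)}n^2\varepsilon^2\ell$ | Exponent has the right order (Theorem 6.2) |
| $\lambda$ nats each, when estimating $d$ means on a convex class | $O(e^\lambda n\log(2d/\alpha))$, with error $2\alpha$ in place of $\alpha$ | — |

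Section II discusses earlier work and Section III sets up the model. Sections IV and V give the simulations, Section VI the lower bounds, and Section VII the computational result. Section VIII concludes.

## II. RELATED WORK

After PrivKV [1], Gu et al. [2] and Zhou et al. [3] designed one-round protocols for key-value and sparse data. These works do not study what feedback reveals.

Kasiviswanathan et al. [4] separated one round from two exponentially with the masked parity problem. Daniely and Feldman [5] and Dagan and Feldman [6] proved exponential one-round lower bounds for natural learning problems. Joseph et al. [7], [8] compared protocols that revisit users with protocols that do not, and showed that the former can be exponentially stronger. These results restrict the schedule of a protocol. Ours leaves the schedule free and restricts only the information in the feedback. We know of no earlier simulation or lower bound of this kind for LDP.

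Privacy for the party asking the questions has been studied in other models. Examples are analyst privacy with a trusted curator [9], private sequential learning [10], covert learning with membership queries [11], and instance hiding [12]. Katz and Trevisan [13] showed that smooth queries to a codeword can be replaced by a random sample of its positions, which is the closest analogue of our simulation. Our masking step is the two-server PIR idea of Chor et al. [14], although our users hold different records and answer noisily. Theorem 7.1 is in the spirit of Di Crescenzo, Malkin and Ostrovsky [15], who derived OT from single-server PIR, and of Haitner et al. [16], who derived it from accurate two-party private computation of XOR.

Our leakage measure is a smoothed form of maximal leakage [17]. The proofs use Maurey's sampling argument [18], minimum-distance estimation [19], linear tests between convex sets [20], the privacy blanket [21], small-bias sets [22], and the XOR lemma of [23].

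## III. PRELIMINARIES AND PROBLEM DEFINITION

### A. Local Differential Privacy

Records lie in a finite set $\mathcal X$ with $\ell=\log_2|\mathcal X|\ge1$. A record may be a set of key-value pairs with discretized values. The records of the $n$ users are i.i.d. from a *population* $P$ in a known class $\mathcal P$. We assume $0<\varepsilon\le1$, and $n\ge\varepsilon^{-2}$ for the protocols that we simulate.

In each step the collector picks a user, sends a message, and receives a reply. Users have private coins and memory, may be contacted repeatedly, and see only their own conversations. Steps, alphabets and coin spaces are finite. The *transcript* $T$ consists of the collector's coins and all messages, and $T_i$ is the conversation with user $i$. The output is a function of $T$. A protocol is *one-round* if all messages to users are chosen before any reply arrives.

**Definition 1.** A protocol is $\varepsilon$-LDP if changing one record changes the probability of each transcript by a factor of at most $e^\varepsilon$.

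Because the parties' coins are independent, transcript probabilities have the product form

$$\Pr[T=\tau\mid x_1,\dots,x_n]=c(\tau)\prod_i u_i(\tau_i\mid x_i),\tag{1}$$

where $u_i$ is the probability of user $i$'s replies given the messages sent to her. We write $T_P$ for the law of $T$ under population $P$, and TV for total variation distance.

### B. Randomized Response

Put $\kappa=e^\varepsilon-1$ and $a=\kappa/(e^\varepsilon+1)$. Then $\kappa\le2\varepsilon$, $e^\varepsilon\kappa^2\le9\varepsilon^2$, and $\varepsilon/3\le a\le1$.

To *ask* a function $\phi:\mathcal X\to[-1,1]$ is to have a user with record $x$ return $Y\in\{\pm1\}$ with mean $a\phi(x)$. This is $\varepsilon$-LDP. We write $\phi(P)=\mathbb E_P\phi$ and extend this linearly to signed measures.

### C. Problem Definition

Let $I$ be a uniformly random user. Let $\nu_P^x$ be the law of the *view* $(I,T_I)$ when user $I$ holds $x$ and all other records are drawn from $P$.

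**Definition 2.** A protocol is $(\lambda,\delta)$-*hiding* on $\mathcal P$, where $\lambda,\delta\ge0$, if for each record $x$ there is a distribution $\nu^x$ such that

$$\nu^x_P(E)\le e^\lambda\nu^x(E)+\delta\quad\text{for all }P\in\mathcal P\text{ and all events }E.$$

It is *perfectly hiding* if $\lambda=\delta=0$.

The definition concerns a single honest user chosen at random, so our simulations also cover protocols that resist coalitions or cheating users. One-round protocols are perfectly hiding. A protocol that sends each user $b$ bits on a fixed schedule is $(b\ln2,0)$-hiding, as one sees by replacing those bits with fair coins. The definition also allows messages of any length.

Fix a reference record $x^\circ$ and write $\nu_P,\nu$ for $\nu_P^{x^\circ},\nu^{x^\circ}$. We may assume that $\nu$ is supported on views that can occur. The *total Shannon leakage* is

$$J=\sup_\pi\sum_i \mathrm I(P;T_i).$$

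Here $P$ is drawn from a finitely supported prior $\pi$ on $\mathcal P$, and in the $i$-th term user $i$ holds $x^\circ$.

## IV. VIRTUALIZATION: A ONE-ROUND SIMULATION

### A. What a View Measures

It is not enough to draw $n$ independent views and paste them together. Hiding controls each view separately, while the output may depend on correlations between views. We instead use independent views to fit a synthetic population, and then run the original protocol on that population.

For a view $q=(i,v)$ that can occur, define

$$\phi_q(x)=\frac1\kappa\left(\frac{u_i(v\mid x)}{u_i(v\mid x^\circ)}-1\right).$$

By (1) and Definition 1, the ratio lies in $[e^{-\varepsilon},e^\varepsilon]$, so $|\phi_q|\le1$. The next lemma shows that single views control the whole transcript.

**Lemma 4.1:** For every $\varepsilon$-LDP protocol and all distributions $P,P'$ on $\mathcal X$,

$$\mathrm{KL}(T_P\|T_{P'})\le9n\varepsilon^2\;\mathbb E_{q\sim\nu_P}\,\phi_q(P-P')^2.$$

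PROOF. By (1),

$$\ln\frac{T_P(\tau)}{T_{P'}(\tau)}=\sum_i\ln\frac{1+\kappa\phi_{i,\tau_i}(P)}{1+\kappa\phi_{i,\tau_i}(P')}.$$

Let $\mu_i$ be the law of $T_i$ when user $i$ holds $x^\circ$ and the others are drawn from $P$. If her record is instead drawn from $R$, then by (1) the law of $T_i$ is

$$\mu_i^R(v)=\mu_i(v)\bigl(1+\kappa\phi_{i,v}(R)\bigr).$$

The $i$-th summand therefore has expectation $\mathrm{KL}(\mu_i^P\|\mu_i^{P'})$ under $T_P$. This is at most

$$\chi^2(\mu_i^P\|\mu_i^{P'})=\mathbb E_{v\sim\mu_i}\frac{\kappa^2\phi_{i,v}(P-P')^2}{1+\kappa\phi_{i,v}(P')}.$$

The denominator is at least $e^{-\varepsilon}$. Summing over $i$ proves the claim. ∎

Put $L=e^\lambda$ and define the seminorm

$$\|\Delta\|^2=\max\bigl\{\mathbb E_{q\sim\nu}[w(q)\phi_q(\Delta)^2]:\ 0\le w\le L,\ \mathbb E_\nu w\le1\bigr\}.$$

For $P\in\mathcal P$, take $w=\min\{\nu_P/\nu,L\}$ on the support of $\nu$. Definition 2 says that the nonnegative measure $\nu_P-w\nu$ has mass at most $\delta$. Since $|\phi_q(P-P')|\le2$, Lemma 4.1 gives

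$$\mathrm{KL}(T_P\|T_{P'})\le9n\varepsilon^2\bigl(\|P-P'\|^2+4\delta\bigr).\tag{2}$$

Here $P'$ need not belong to $\mathcal P$.

### B. Fitting a Synthetic Population

Algorithm 1 learns $P$ in this seminorm. It works for any distribution $\nu$ over a finite family of functions $\phi_q:\mathcal X\to[-1,1]$.

---
**Algorithm 1** One-Round Population Fitting

**Input:** $\nu$, $\lambda$, accuracy $\rho\in(0,1]$, failure probability $\beta$

**Output:** A distribution $\hat P$ on $\mathcal X$

1. Set $K=\lceil6(1+\lambda)/\rho^2\rceil$ and $N=\lceil3L(2K\ln|\mathcal X|+\ln(2/\beta))/(a\rho)^2\rceil$.
2. Draw $q_1,\dots,q_N$ independently from $\nu$. Ask user $j$ the function $\phi_{q_j}$ and receive $Y_j$.
3. Let $\mathcal N$ be the set of empirical distributions of $K$-tuples of records.
4. For each pair $A,A'\in\mathcal N$ with $D=\|A-A'\|>4\rho$, take a weight $w$ attaining $D$. Form the *test* $g(q)=w(q)\phi_q(A-A')/D$, and put
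$$\Lambda_g(\Delta)=\mathbb E_\nu[g(q)\phi_q(\Delta)],\qquad\hat\Lambda_g=\frac1{aN}\sum_jg(q_j)Y_j.$$
5. **Return** any $\hat P\in\mathcal N$ with $|\Lambda_g(\hat P)-\hat\Lambda_g|\le2\rho$ for all tests. If there is none, return any member of $\mathcal N$.
---

**Lemma 4.2:** Algorithm 1 is one-round and $\varepsilon$-LDP. For every $P$, with probability at least $1-\beta$, it satisfies $\|P-\hat P\|\le5\rho$.

PROOF. Each user answers one randomized response, which gives privacy.

*Approximation.* Let $A$ be the empirical distribution of $K$ samples from $P$, and let $Z_q=\phi_q(A-P)$. Hoeffding's lemma gives $\mathbb Ee^{sZ_q}\le e^{s^2/(2K)}$. Averaging over a centered Gaussian $s$ of variance $K/2$ gives $\mathbb Ee^{KZ_q^2/4}\le\sqrt2$. So some $A^*\in\mathcal N$ has $\mathbb E_\nu e^{KZ_q^2/4}\le\sqrt2$.

For $0\le w\le L$, Young's inequality gives $ws\le w\ln w-w+e^s\le\lambda w+e^s$. Take $s=KZ_q^2/4$ and average over $\nu$. This yields

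$$\|P-A^*\|^2\le4(\lambda+\sqrt2)/K\le\rho^2.$$

*Concentration.* Each test has $\mathbb E_\nu g^2\le L$ and $|g|\le L/(2\rho)$. The terms $g(q_j)Y_j/a$ are i.i.d. with mean $\Lambda_g(P)$. Their variance is at most $L/a^2$, and they deviate from their mean by at most $L/(a\rho)$. Bernstein's inequality gives

$$\Pr\bigl[|\hat\Lambda_g-\Lambda_g(P)|>\rho\bigr]\le2e^{-Na^2\rho^2/(3L)}.$$

There are at most $|\mathcal X|^{2K}$ tests, so with probability at least $1-\beta$ all are accurate to within $\rho$.

*Selection.* By Cauchy–Schwarz, $|\Lambda_g(\Delta)|\le\|\Delta\|$. On the event above, $A^*$ therefore passes Step 5, and $|\Lambda_g(\hat P-A^*)|\le4\rho$ for every test. If $\|\hat P-A^*\|$ exceeded $4\rho$, the test for this pair would give $\Lambda_g(\hat P-A^*)=\|\hat P-A^*\|>4\rho$, a contradiction. The triangle inequality finishes the proof. ∎

### C. The Complete Simulation

**Theorem 4.3:** Let $0<\gamma<1$. Suppose an $\varepsilon$-LDP protocol with $n$ users is $(\lambda,\delta)$-hiding on $\mathcal P$, with $\delta\le\gamma^2/(150n\varepsilon^2)$. Then there is a one-round $\varepsilon$-LDP protocol with

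$$N=O\!\left(e^\lambda(1+\lambda)\,n^2\varepsilon^2\ell/\gamma^4\right)$$

users, each sending one bit, whose output is within TV distance $\gamma$ of $T_P$ for every $P\in\mathcal P$.

PROOF. Run Algorithm 1 with $\rho^2=\gamma^2/(900n\varepsilon^2)$ and $\beta=\gamma/2$. This uses the stated number of users. The collector then draws $n$ records from $\hat P$ and executes the original protocol alone, playing every role.

If $\|P-\hat P\|\le5\rho$, then (2) gives $\mathrm{KL}(T_P\|T_{\hat P})\le\gamma^2/2$. By Pinsker's inequality the TV distance is then at most $\gamma/2$. Failure of Algorithm 1 adds at most $\gamma/2$. ∎

### D. Lower Bounds on Leakage

**Corollary 4.4:** For constant $\gamma$, every $\varepsilon$-LDP protocol with total Shannon leakage $J$ has such a simulation with $e^{O(1+J\varepsilon^2)}n^2\varepsilon^2\ell$ users.

PROOF. The channel $P\mapsto\nu_P$ has capacity $J/n$. The redundancy–capacity theorem [24] states that some $\nu$ then satisfies $\mathrm{KL}(\nu_P\|\nu)\le J/n$ for all $P\in\mathcal P$.

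With $r=\nu_P/\nu$, this divergence equals $\mathbb E_\nu[r\ln r-r+1]$. The integrand is nonnegative, and it is at least $(\lambda-1)r$ where $r>e^\lambda$. Hence the protocol is $(\lambda,J/(n(\lambda-1)))$-hiding at the record $x^\circ$ for every $\lambda>1$. Theorem 4.3 uses no other record, so we apply it with $\lambda=2+150J\varepsilon^2/\gamma^2$. ∎

Halfspaces over $\{0,1\}^d$ can be learned interactively with polynomially many users [5]. The next corollary shows what any such protocol gives away.

**Corollary 4.5:** Fix $\varepsilon$. Suppose an $\varepsilon$-LDP protocol with $2^{o(d)}$ users learns halfspaces over $\{0,1\}^d$ under every distribution, to error $1/4$ with probability $0.9$. Then $J=\Omega(d)$. If the protocol is $(\lambda,\delta)$-hiding with $\delta\le1/(15000n\varepsilon^2)$, then also $\lambda=\Omega(d)$.

PROOF. Daniely and Feldman [5] show that one-round learning with error below $1/2$ and success probability $3/4$ needs $2^{\Omega(d)}$ users. Apply Theorem 4.3 and Corollary 4.4 with $\gamma=0.1$ and $\ell=d+1$. ∎

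## V. FREQUENCIES AND MEANS: A NEAR-LINEAR SIMULATION

The frequency of a key is linear in $P$, and its mean value is a ratio of two linear functions of $P$. For such statistics the overhead is much smaller.

**Theorem 5.1:** Let $\mathcal P$ be convex and $0<\alpha,\beta<1$. Let $\theta_1,\dots,\theta_d:\mathcal P\to[-1,1]$ be ratios of linear functions with positive denominators. Suppose an $\varepsilon$-LDP protocol with $n$ users estimates each $\theta_k$ within $\alpha$ with probability at least $2/3$ on $\mathcal P$. Suppose it is $(\lambda,\delta)$-hiding with $\delta\le1/(400n\varepsilon^2)$. Then a one-round $\varepsilon$-LDP protocol with $O(e^\lambda n\log(2d/(\alpha\beta)))$ users estimates all $\theta_k$ within $2\alpha$ with probability at least $1-\beta$.

PROOF. If $|\theta_k(P)-\theta_k(P')|>2\alpha$, then $\mathrm{TV}(T_P,T_{P'})\ge1/3$, so the divergence in (2) is at least $2/9$. Since $\|\Delta\|^2\le L\,\mathbb E_\nu\phi_q(\Delta)^2$, we get

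$$\mathbb E_\nu\phi_q(P-P')^2\ge1/(81Ln\varepsilon^2).\tag{3}$$

Collect $N$ answers as in Step 2 of Algorithm 1. For each $k$ and each $\xi\in\alpha\mathbb Z\cap[-1-4\alpha,1+\alpha]$, we test the convex set $\{\theta_k\le\xi\}$ ("low") against the convex set $\{\theta_k\ge\xi+3\alpha\}$ ("high"). If one set is empty, the test returns the other label.

Otherwise, the functions $q\mapsto\phi_q(P-P')$, with $P$ high and $P'$ low, form a convex subset of $L^2(\nu)$. Let $g$ be the element of least norm in its closure, and let $D$ be that norm. Then $|g|\le2$, and $D^2$ obeys the lower bound (3). By minimality, $\Lambda_g(P-P')\ge D^2$ for all such pairs.

Comparing $\hat\Lambda_g$ with a suitable threshold therefore errs only if $|\hat\Lambda_g-\Lambda_g(P)|\ge D^2/2$ for the true $P$. By Bernstein's inequality this has probability at most $2e^{-Na^2D^2/14}$. With the stated $N$, all $O(d/\alpha)$ tests are correct with probability at least $1-\beta$.

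Let $\hat\xi$ be the least grid point at which the test for $k$ returns low. Then $\hat\xi-\alpha<\theta_k(P)<\hat\xi+3\alpha$, and we output $\hat\xi+\alpha$. ∎

## VI. MASKED QUERIES: MATCHING LOWER BOUNDS

### A. The Quadratic Gap

**Theorem 6.1:** Let $m,h$ be positive integers with $8\log_2(5m)\le h\le2^m$. There is a decision task on records of $\ell=\Theta(h)$ bits, each a single key-value pair, with the following properties.

1. A perfectly hiding two-round $\varepsilon$-LDP protocol solves it with probability $0.9$ using $n=\Theta(m/\varepsilon^2)$ users.
2. Every one-round $\varepsilon$-LDP protocol that solves it with probability $2/3$ needs more than $m^2h/(200\varepsilon^2)=\Omega(n^2\varepsilon^2\ell)$ users.

PROOF. *The task.* Put $\eta=1/(5m)$. Choose nonzero vectors $z_s\in\mathbb F_2^h$, indexed by $s\in S$, whose parities $\psi_s(y)=(-1)^{z_s\cdot y}$ satisfy

$$|\mathbb E_{s\in S}\,\psi_s(y)|\le\eta^2\quad\text{for all }y\ne0.\tag{4}$$

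A uniformly random nonzero vector has bias $1/(2^h-1)\le\eta^2/2$. By Hoeffding's inequality and a union bound, $|S|=O(hm^4)$ random choices suffice.

In each population, half of the mass is on the pair $\langle0,s\rangle$. For $j=1,\dots,m$, mass $1/(2m)$ is on a pair $\langle j,y_j\rangle$ with $y_j\in\mathbb F_2^h$. It is promised that $\psi_s(y_j)$ has the same value $b\in\{\pm1\}$ for all $j$. The task is to find $b$.

---
**Algorithm 2** Masked Two-Round Protocol

**Output:** An estimate of $b$

1. Fix a code $C:S\to\{\pm1\}^{n_1}$ with distance at least $n_1/4$. For $i\le n_1$, ask user $i$ the function equal to $C(s')_i$ on $\langle0,s'\rangle$ and to $0$ on other keys. Decode to the nearest codeword $C(\hat s)$.
2. Do the following 100 times in parallel, each time with two fresh groups of $M=\lceil4m/a^2\rceil$ users.
   - Draw $\sigma\in\{\pm1\}^m$ and $r\in\mathbb F_2^h$ uniformly.
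   - Ask the first group the function equal to $\sigma_j(-1)^{r\cdot y}$ on $\langle j,y\rangle$ and to $0$ on key 0.
   - Ask the second group the same function with $r+z_{\hat s}$ in place of $r$.
   - Let $U,V$ be the two groups' average answers, multiplied by $2/a$.
3. **Return** the sign of the sum of the 100 products $UV$.
---

*Part 1.* Each user answers one randomized response. First-round queries are fixed. Each second-round query is specified by a uniform pair in $\{\pm1\}^m\times\mathbb F_2^h$, whatever the data. So the protocol is $\varepsilon$-LDP and perfectly hiding.

By Hoeffding's inequality, $\Pr[\hat s\ne s]\le|S|e^{-a^2n_1/32}$. Some $n_1=O(\varepsilon^{-2}\log|S|)=O(m/\varepsilon^2)$ makes this at most $0.05$ and is large enough for the code to exist.

Suppose $\hat s=s$, and let $Z=\frac1m\sum_j\sigma_j(-1)^{r\cdot y_j}$. This is an average of $m$ independent uniform signs. Given $(\sigma,r)$, the variables $U,V$ are independent, with means $Z,bZ$ and variances at most $1/m$. Thus

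$$\mathbb E[UV]=b/m,\qquad\mathbb E[U^2V^2]\le\mathbb E(Z^2+1/m)^2\le6/m^2.$$

By Chebyshev's inequality, Step 3 errs with probability at most $5/100$.

*Part 2.* Take a one-round protocol with $N\le m^2h/(200\varepsilon^2)$ users and fix the collector's coins. Let $Q_i(\cdot\mid x)$ be the randomizer of user $i$.

Define hybrids $H_0,\dots,H_m$ as follows. In each, $s$ is uniform. In $H_j$, the values are independent given $s$, and uniform subject to having parity $-1$ for the first $j$ keys and $+1$ for the others. Then $H_0$ and $H_m$ satisfy the promise with opposite answers. We compare the transcripts under $H_{j-1}$ and $H_j$.

The first step removes the influence of $s$ and of the other values. Put $p=3/m\le1$ and

$$R_{i,y}=(1-p)\,Q_i(\cdot\mid x^\circ)+p\,Q_i(\cdot\mid\langle j,y\rangle),\qquad R_y=\bigotimes_iR_{i,y}.$$

Given the population, the answer of user $i$ has law $\frac1{2m}Q_i(\cdot\mid\langle j,y_j\rangle)+O_i$, where $O_i$ does not depend on $y_j$. By privacy,

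$$O_i\ge\tfrac12Q_i(\cdot\mid\langle0,s\rangle)\ge\tfrac16Q_i(\cdot\mid x^\circ).$$

So the answer has law $\frac16R_{i,y_j}+\frac56O_i'$, for a distribution $O_i'$ that does not depend on $y_j$. Given $s$ and the other values, the transcript is therefore a post-processing of a sample from $R_{y_j}$.

It follows that the TV distance between the two hybrids is at most

$$\mathbb E_s\,\mathrm{TV}\bigl(\mathbb E_y[(1+\psi_s(y))R_y],\ \mathbb E_y[(1-\psi_s(y))R_y]\bigr)=\mathbb E_s\mathbb E_\omega\Bigl|\sum_y\pi_\omega(y)\psi_s(y)\Bigr|.\tag{5}$$

Here $y$ is uniform, $\omega\sim R_y$, and $\pi_\omega$ is the posterior of $y$ given $\omega$. None of these depends on $s$. Expanding the square and using (4) gives

$$\mathbb E_s\Bigl(\sum_y\pi_\omega(y)\psi_s(y)\Bigr)^2\le\max_y\pi_\omega(y)+\eta^2.$$

Let $R^\circ=\bigotimes_iQ_i(\cdot\mid x^\circ)$. Privacy gives $1+\chi^2(R_y\|R^\circ)\le(1+p^2\kappa^2)^N\le e^{36N\varepsilon^2/m^2}$. Hence

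$$\mathbb E_\omega\max_y\pi_\omega(y)=2^{-h}\,\mathbb E_{R^\circ}\max_y\frac{R_y}{R^\circ}\le2^{-h}\Bigl(\sum_y\mathbb E_{R^\circ}\Bigl(\frac{R_y}{R^\circ}\Bigr)^2\Bigr)^{1/2}\le2^{-h/2}e^{0.09h}.$$

The last quantity is at most $2^{-h/4}\le\eta^2$. By Cauchy–Schwarz, (5) is at most $\sqrt2\eta$. Summing over $j$, the transcripts under $H_0$ and $H_m$ are within $\sqrt2/5<1/3$. The average success probability is therefore below $2/3$. ∎

### B. The Leakage Parameters

A variant of masked parity [4] shows that the dependence on $\lambda$, $\delta$ and $J$ is also needed.

**Theorem 6.2:** For each $h\ge1$ there is a decision task on $O(h)$-bit records that needs $\Omega(2^h/\varepsilon^2)$ users in one round for success probability $2/3$. A two-round $\varepsilon$-LDP protocol solves it with probability $0.9$ using $n=O(h/\varepsilon^2)$ users. This protocol is both $(h\ln2,0)$-hiding and $(0,O(1/(n\varepsilon^2)))$-hiding, and it has $J=O(h/\varepsilon^2)$.

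PROOF. In $P_{s,b}$, half of the mass is on $\langle0,s\rangle$, where $s\in\mathbb F_2^h\setminus\{0\}$. The rest is uniform on the pairs $\langle1,y\rangle$ with $(-1)^{s\cdot y}=b$. The task is to find $b$.

The collector learns $s$ as in Step 1 of Algorithm 2. She then asks $O(\varepsilon^{-2})$ further users the function equal to $(-1)^{\hat s\cdot y}$ on key 1 and to $0$ on key 0. Only these users receive feedback, and each receives $h$ bits. This gives all three leakage bounds.

For a one-round protocol with $N$ users, $\nu_P$ does not depend on $P$. The number $\phi_q(P_{s,+}-P_{s,-})$ is the Fourier coefficient of $y\mapsto\phi_q(\langle1,y\rangle)$ at $s$. Lemma 4.1 and Parseval's identity give

$$\mathbb E_s\,\mathrm{KL}(T_{P_{s,+}}\|T_{P_{s,-}})\le9N\varepsilon^2/(2^h-1).$$

Success requires each of these divergences to be at least $2/9$. ∎

Thus the factor $e^\lambda$ in Theorem 4.3 cannot be replaced by $e^{c\lambda}$ for any $c<1$, even at the price of a larger polynomial in $n$ and $\ell$.

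## VII. COMPUTATIONAL HIDING: AN EQUIVALENCE WITH OBLIVIOUS TRANSFER

Fix $\varepsilon$ and let $t$ be a security parameter. All parties are semi-honest. *Efficient* means implemented by circuits of total size $\mathrm{poly}(t)$, so that $n,\ell\le\mathrm{poly}(t)$. Distinguishers are also non-uniform. We use the following terms.

- A protocol is *statistically $\varepsilon$-LDP* if $\Pr[T\in E\mid\mathbf x]\le e^\varepsilon\Pr[T\in E\mid\mathbf x']+\zeta$ for all events $E$ and all datasets differing in one record, where $\zeta$ is negligible.
- It is *computationally hiding* if each user's coins and conversation are computationally indistinguishable under any two datasets that agree on her record.
- A task is *checkable* if, for each population $P$, the set $G_P$ of acceptable outputs is recognized by a circuit of size $\mathrm{poly}(t)$. The circuit may depend on $P$, so every decision task is checkable.

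In OT, a receiver obtains one of a sender's two bits, and the sender cannot efficiently tell which. *Statistical sender privacy* means that the other bit changes the receiver's view only negligibly in TV distance.

**Theorem 7.1:** In this setting, the following are equivalent.

(a) OT with statistical sender privacy exists.

(b) Every efficient, statistically $\varepsilon$-LDP protocol can be made computationally hiding. The new protocol is efficient and statistically $\varepsilon$-LDP, has the same users, and has the same output law up to negligible error.

(c) Some checkable task is solved with probability $0.9$ by an efficient, statistically $\varepsilon$-LDP, computationally hiding protocol, while one-round $\varepsilon$-LDP protocols, even inefficient ones, need $t^{\omega(1)}$ users to solve it with probability $2/3$.

PROOF. *(a)⇒(b).* We use the standard fact that any circuit can be evaluated with perfect semi-honest two-party security from ideal OT, with a designated party as the sender in every call [25, Section 7.3].

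Pad the protocol to a fixed number of steps. In each step, the collector runs such an evaluation with every user, with the user as the OT sender. The user inputs her record and her fixed random tape. The collector inputs either their conversation so far, including her new message, or an idle symbol. Only the collector receives the reply.

Her view can be simulated statistically from the original transcript, which preserves privacy. Each user's view can be simulated computationally from her own record and tape.

*(b)⇒(c).* Apply (b) to the task of Theorem 6.2 with $h=t$. That task has an efficient protocol with success probability $0.95$, which learns each bit of $s$ from a separate group of users.

*(c)⇒(a).* We construct two distributions of records that the collector can distinguish in one environment and can hardly distinguish in another.

**Step 1: a candidate one-round protocol.** Let $M_i(\cdot\mid x)$ be the law of the transcript when user $i$ holds $x$ and all others hold $x^\circ$. Let $M^\circ$ be its law when everyone holds $x^\circ$. For $\tau$ in the support of $M^\circ$, put

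$$\phi_{i,\tau}(x)=\min\{1,\ M_i(\tau\mid x)/(3M^\circ(\tau))\}.$$

Let $\nu$ choose $i$ uniformly and $\tau\sim M^\circ$, and take $\lambda=0$ in the seminorm. Since $e^\varepsilon\le3$, the nonnegative measure $M_i(\tau\mid x)-3M^\circ(\tau)\phi_{i,\tau}(x)$ has mass at most $\zeta$. So for all $i$ and all distributions $A,A'$ of user $i$'s record,

$$\mathrm{TV}\bigl(M_i(\cdot\mid A),M_i(\cdot\mid A')\bigr)\le\tfrac32n\|A-A'\|+\zeta.\tag{6}$$

Set $R=200tn^2$ and $\rho=1/(36nR)$. Run Algorithm 1 with $\beta=0.05$, and then run the given protocol virtually on $\hat P$. This is a one-round protocol with $\mathrm{poly}(t)$ users.

**Step 2: extracting two distributions.** By (c), for every large $t$ this protocol succeeds with probability below $2/3$ on some $P$. Since $0.95\cdot0.75>2/3$, there is an $A_0\in\mathcal N$ with $\|P-A_0\|\le5\rho$ on which the given protocol outputs an element of $G_P$ with probability below $0.75$. On $P$ that probability is at least $0.9$.

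Replace the users' distributions one at a time and average over the other records. This yields a user $i$ and fixed records $\mathbf z$ for the others such that

$$f(x)=\Pr[\text{output}\in G_P\mid x_i=x,\ \mathbf z]$$

satisfies $f(P-A_0)\ge0.15/n$.

Let $A_1$ be the empirical distribution of at least $2/\rho^2$ samples from $P$. Then $\mathbb E[f(P-A_1)^2+\|P-A_1\|^2]\le\rho^2$. We can therefore fix $A_1$ with

$$f(A_1-A_0)\ge0.1/n,\qquad\|A_1-A_0\|\le6\rho.\tag{7}$$

Both distributions are uniform on lists of polynomial length, and we may take these lengths to be powers of two. We hardwire the lists, $i$, $\mathbf z$ and the circuit for $G_P$.

**Step 3: a weak channel.** In a *session*, the sender has a bit $b$, draws $x\sim A_b$, and plays user $i$. The receiver plays the collector and all other users. She either *listens*, giving those users the records $\mathbf z$, or *ignores* the session, giving them all $x^\circ$. By computational hiding, the sender cannot tell which.

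Send the same bit in $R$ independent sessions. A listening receiver counts the outputs in $G_P$ and compares the count with a hardwired threshold. By (7) and Hoeffding's inequality, she recovers $b$ except with probability $e^{-t}$.

An ignoring receiver sees the transcript and the coins of the users she plays. Given the transcript, those coins are independent of $x$, by the factorization that gives (1). Let $D_b$ be the law of her view over the $R$ sessions. By (6) and (7), for large $t$,

$$\mathrm{TV}(D_0,D_1)\le R(9n\rho+\zeta)\le1/2.$$

**Step 4: amplification.** The sender splits each of her two bits into $t$ random XOR shares and sends every share as in Step 3. The receiver listens to the shares of the bit she wants and ignores the others. She errs with probability at most $te^{-t}$.

For the two values of the unchosen bit, the laws of her view of its shares differ by $2^{1-t}(D_0-D_1)^{\otimes t}$. Their TV distance is therefore at most $2^{-t}$. A hybrid argument over the $2tR$ sessions shows that the sender's view computationally hides the receiver's choice. ∎

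## VIII. CONCLUSION

Virtual iterations extend from PrivKVM to every LDP protocol whose feedback is hidden. For i.i.d. finite records and $\varepsilon\le1$, replacing perfectly hidden interaction by one round costs $\Theta(n^2\varepsilon^2\ell)$ users in the worst case, over the range of Theorem 6.1. A collector who wants a super-polynomial saving must either reveal information or, in the setting of Section VII, rely on oblivious transfer.

Three questions remain open. Our simulation searches a set of exponential size, and we do not know when it can be made efficient. We showed that the factors $e^\lambda$ and $n^2\varepsilon^2\ell$ are each necessary, but not that their product is. Finally, Algorithm 2 hides its feedback only from single users, so the exact saving achievable against coalitions is not determined here.
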